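\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\Stk}{\operatorname{\mathbf{Stk}}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A direct proof of convergence for the inner approximations
to the cone of copositive kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuryatnikova and Vera constructed two increasing sequences of cones that lie in
the cone of copositive kernels on a compact set and cover its interior. Their
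proof passes from kernels to polynomials and applies a quantitative form of
P\'olya's theorem. We prove the full theorem directly from the definitions.
Convergence follows from a one-line identity, which also gives a sharp bound on
the level needed. The same approach yields the exact value of every level of the
linear hierarchy for the stability number of a compact topological packing
graph. In particular, both hierarchies converge to the stability number, with no
appeal to duality or strict feasibility.
\end{abstract}

\section{Introduction}\label{sec:intro}

A copositive program minimizes a linear function over an affine section of the
copositive cone. The stability number of a finite graph is the value of such a
program~\cite{KP}. Dobre, D\"ur, Frerick and Vallentin~\cite{DDFV} extended this
formulation to a class of infinite graphs, with continuous kernels in the role
of matrices. Their result covers the kissing number problem.

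Since copositivity is hard to verify, one usually works with smaller cones. For
matrices, de Klerk and Pasechnik~\cite{KP} studied a hierarchy of polyhedral
cones, and Pe\~na, Vera and Zuluaga~\cite{PVZ} a semidefinite one. Kuryatnikova
and Vera~\cite{KV} defined the analogous cones $\cC_r^V$ and $Q_r^V$ of kernels
on a compact set $V\subset\R^n$. Their main theorem~\cite[Theorem~1]{KV} says
that these cones grow with $r$, consist of copositive kernels, and cover the
interior of the copositive cone. Its proof rests on the bound of Powers and
Reznick~\cite{PR} for P\'olya's theorem. A later extension by Bekker,
Kuryatnikova, de Oliveira Filho and Vera~\cite{BKOV} uses the same bound, and a
version for square-integrable kernels by Bekker~\cite[Chapter~2]{Bekker} uses
martingale convergence.

Our main contribution is a proof of the theorem of~\cite{KV} that involves no
polynomials and relies on no earlier result. A kernel $M$ belongs to $\cC_r^V$
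exactly when $\sum_{i\ne j}M(v_i,v_j)\ge0$ for all $v_1,\dots,v_{r+2}\in V$. For
$M$ in the interior of the copositive cone, the sum over \emph{all} pairs
$(i,j)$ grows quadratically with $r$, while the diagonal terms grow only
linearly. That is the whole convergence argument. The estimate itself is
classical. It is used in potential theory~\cite{Choquet,FN}, and for matrices it
underlies the work of Bomze and de Klerk~\cite{BdK}. Our point is that it applies
to the cones of~\cite{KV} as they are defined.

We then turn to the bounds that these cones give for the stability number. Their
convergence was proved in~\cite{KV} assuming strict feasibility. Bekker and de
Oliveira Filho~\cite{BO} removed the assumption for a variant with inequality
constraints. Both proofs depend on the theorem of Dobre et al. We instead
compute the linear bounds exactly, and obtain both their convergence and the
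theorem of Dobre et al.\ as consequences.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the
main theorem (Theorem~\ref{thm:main}) and then treats the stability number
(Theorem~\ref{thm:alpha}). Section~\ref{sec:kissing} specializes to the kissing
number, and Section~\ref{sec:connections} compares our arguments with earlier
ones. A topological step, needed only for Theorem~\ref{thm:alpha}, is deferred
to Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $V$ is a non-empty compact Hausdorff space, for instance a compact
subset of $\R^n$. We write $[m]=\{1,\dots,m\}$. Tuples of points may have
repeated entries. All random variables take finitely many values, so every
expectation is a finite sum.

\subsection{Copositive and positive semidefinite kernels}

A \emph{kernel} is a continuous symmetric function $V\times V\to\R$. The kernels
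form a space $\cK(V)$, which carries the supremum norm, and $J$ denotes the
constant kernel~$1$. A kernel $M$ is \emph{copositive} if
\begin{equation}\label{eq:cop}
\sum_{i,j=1}^m M(v_i,v_j)\,x_ix_j\ge0
\qquad\text{for all } m\ge1,\ v\in V^m,\ x\in\R^m_+ .
\end{equation}
It is \emph{positive semidefinite (PSD)} if the same holds for all $x\in\R^m$.
Requiring the $v_i$ to be distinct gives the same notions, since the weights of
equal points can be added. Let $\COP(V)$ be the cone of copositive kernels. By
scaling $x$ to have sum one, we see that $M\in\COP(V)$ if and only if
$\E\,M(X_1,X_2)\ge0$ for all independent, identically distributed (i.i.d.)
random points $X_1,X_2$ of $V$.

\subsection{Tensors and their symmetrization}

A \emph{tensor of order $m$} is a function $T:V^m\to\R$. Inequalities between
tensors are pointwise. As in~\cite{KV}, the \emph{stack} $\Stk^r$ appends $r$
dummy variables, and the \emph{symmetrization} $\sigma$ averages over all
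permutations $\pi$ of $[m]$:
\[
\Stk^r(T)(v_1,\dots,v_{m+r})=T(v_1,\dots,v_m),\qquad
\sigma(T)(v)=\frac1{m!}\sum_{\pi}T(v_{\pi(1)},\dots,v_{\pi(m)}).
\]
The map $\sigma$ is linear, preserves non-negativity, and satisfies
$\sigma\circ\sigma=\sigma$. A random tuple is \emph{exchangeable} if permuting
its entries does not change its distribution.

\begin{lemma}\label{lem:sigma}
Let $r\ge0$ and $m=r+2$. Let $T$ be a tensor of order $m$, and let $M\in\cK(V)$.
\begin{enumerate}[label=\alph*.]
\item $\sigma(T)\ge0$ if and only if $\E\,T(X)\ge0$ for every exchangeable $X$
in $V^m$.
\item $m(m-1)\,\sigma(\Stk^r(M))(v)=\sum_{i\ne j}M(v_i,v_j)$ for every
$v\in V^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
a. If $X$ is exchangeable, then $\E\,T(X)=\E\,\sigma(T)(X)$. Conversely, a
uniformly random rearrangement $X$ of $v$ is exchangeable, and
$\sigma(T)(v)=\E\,T(X)$.

b. Each ordered pair $(i,j)$ with $i\ne j$ equals $(\pi(1),\pi(2))$ for exactly
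$(m-2)!$ permutations~$\pi$.
\end{proof}

\section{Convergence of the inner hierarchies}\label{sec:main}

\begin{definition}[Kuryatnikova and Vera~\cite{KV}]
Let $r\ge0$. A continuous tensor $S$ of order $r+2$ is \emph{2-PSD} if
$S(\cdot,\cdot,z)$ is a PSD kernel for each $z\in V^r$. The cone $Q_r^V$
consists of the kernels $M$ such that
\[
\sigma(\Stk^r(M))=\sigma(N)+\sigma(S)
\]
for some tensor $N\ge0$ and some 2-PSD tensor $S$, both of order $r+2$. The cone
$\cC_r^V$ consists of the kernels for which this holds with $S=0$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{KV}}]\label{thm:main}
We have
\[
\cC_0^V\subseteq\cC_1^V\subseteq\dots\subseteq\COP(V),\qquad
Q_0^V\subseteq Q_1^V\subseteq\dots\subseteq\COP(V),
\]
\[
\interior\COP(V)\subseteq\bigcup_r\cC_r^V\subseteq\bigcup_rQ_r^V .
\]
\end{theorem}

\begin{proof}
The inclusion $\cC_r^V\subseteq Q_r^V$ holds by definition. For given $M$ and
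$S$, a suitable $N$ exists exactly when $\sigma(\Stk^r(M)-S)\ge0$, since this
tensor can then serve as $N$. By Lemma~\ref{lem:sigma}a, this means that
\begin{equation}\label{eq:cert}
\E\,M(X_1,X_2)\ \ge\ \E\,S(X_1,\dots,X_{r+2})
\qquad\text{for every exchangeable $X$ in $V^{r+2}$}.
\end{equation}

\emph{The cones increase.} An exchangeable tuple stays exchangeable when its
last entry is dropped. So if \eqref{eq:cert} holds at level $r$ with $S$, then
it holds at level $r+1$ with $\Stk^1(S)$. This tensor is again 2-PSD, and it is
zero if $S$ is.

\emph{The cones lie in $\COP(V)$.} Take $X_1,\dots,X_{r+2}$ i.i.d.\
in~\eqref{eq:cert}. The right-hand side is non-negative: once
$X_3,\dots,X_{r+2}$ are fixed, it is the expectation of a PSD kernel at an
i.i.d.\ pair. Hence $\E\,M(X_1,X_2)\ge0$.

\emph{The cones cover the interior.} Let $M\in\interior\COP(V)$, and choose
$\eps>0$ with $M-\eps J\in\COP(V)$. For $m=r+2$ and $v\in V^m$,
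\begin{equation}\label{eq:identity}
\sum_{i\ne j}M(v_i,v_j)
=\sum_{i,j=1}^m(M-\eps J)(v_i,v_j)+\sum_{i=1}^m\bigl(m\eps-M(v_i,v_i)\bigr).
\end{equation}
The first sum on the right is non-negative by~\eqref{eq:cop} with
$x=(1,\dots,1)$. The second is non-negative as soon as
\begin{equation}\label{eq:level}
(r+2)\,\eps\ \ge\ \max_{u\in V}M(u,u),
\end{equation}
and this maximum is finite by compactness. For such $r$,
Lemma~\ref{lem:sigma}b gives $M\in\cC_r^V$.
\end{proof}

\begin{remark}
The proof perturbs $M$ only in the direction $-J$. It therefore applies
unchanged if ``interior'' is read as ``algebraic interior''.
\end{remark}

\begin{remark}
The proof in~\cite{KV} requires $(r+2)\eps>\max_{V\times V}|M|$, which
implies~\eqref{eq:level}. Condition~\eqref{eq:level} is sharp for every even
$r$. Take $V=\{-1,1\}$ and $M(x,y)=xy+\eps$, and let $v$ have equally many
entries of each sign. The first sum on the right of~\eqref{eq:identity} is then
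$(\sum_iv_i)^2=0$, so $M\in\cC_r^V$ only if \eqref{eq:level} holds.
\end{remark}

\subsection{The bounds on the stability number of infinite graphs}

A graph $G=(V,E)$ on our space $V$ is a \emph{compact topological packing
graph}~\cite{dLV} if each of its finite cliques lies in an open clique. Its
stability number $\alpha=\alpha(G)$, the largest size of a set of pairwise
non-adjacent vertices, is finite because finitely many open cliques cover $V$.
For a cone $\mathcal A\subseteq\cK(V)$, consider the problem
\begin{equation}\label{pr:main}
\begin{aligned}
\inf\ \ &\lambda\\
\text{s.t.}\ \ &K(v,v)=\lambda-1&&\text{for all } v\in V,\\
&K(u,v)=-1&&\text{for all distinct non-adjacent } u,v\in V,\\
&K\in\mathcal A .
\end{aligned}
\end{equation}
As in~\cite{KV}, its value is denoted by $\gamma_r(G)$ when
$\mathcal A=\cC_r^V$, and by $\nu_r(G)$ when $\mathcal A=Q_r^V$.

Divide $m$ objects into $a\ge1$ groups as evenly as possible, and let $t(m,a)$
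count the unordered pairs that lie within a group. Thus
\[
t(m,a)=a\binom q2+sq,\qquad\text{where } m=qa+s \text{ and } 0\le s<a .
\]
This number is zero exactly when $m\le a$.

\begin{theorem}\label{thm:alpha}
Let $G$ be a compact topological packing graph with stability number $\alpha$.
If $r+2\le\alpha$, then $\gamma_r(G)=\infty$. Otherwise
\begin{equation}\label{eq:value}
\alpha\ \le\ \nu_r(G)\ \le\ \gamma_r(G)=\frac{\binom{r+2}2}{t(r+2,\alpha)}
\ \le\ \alpha+\frac{\alpha(\alpha-1)}{r+2-\alpha}.
\end{equation}
In particular, $\gamma_r(G)\downarrow\alpha$ and $\nu_r(G)\downarrow\alpha$. For
$\mathcal A=\COP(V)$, the value of Problem~\eqref{pr:main} is $\alpha$, and it
is attained.
\end{theorem}

We need two ingredients. The first, proved in Section~\ref{sec:proof}, is a
continuous substitute for the sum of the adjacency matrix and the identity
matrix.

\begin{proposition}\label{prop:g}
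There is a kernel $g\ge0$ with the following properties.
\begin{enumerate}[label=\alph*.]
\item $g(v,v)=1$ for all $v$, and $g(u,v)=0$ for all distinct non-adjacent
$u,v$.
\item For every $v\in V^{\alpha+1}$ there are $i\ne j$ with $g(v_i,v_j)=1$.
\end{enumerate}
\end{proposition}

The second is Tur\'an's theorem, for which we recall the standard induction.

\begin{proposition}[Tur\'an~\cite{Turan}]\label{prop:turan}
A graph on $m$ vertices with no stable set of size $a+1$ has at least $t(m,a)$
edges.
\end{proposition}

\begin{proof}
The case $m\le a$ is trivial. If $m>a$, choose a set $A$ of $a$ vertices that
contains a maximal stable set. Each of the other $m-a$ vertices has a neighbor
in $A$, and by induction they span at least $t(m-a,a)$ edges. The total is at
least $m-a+t(m-a,a)=t(m,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Put $m=r+2$ and $t=t(m,\alpha)$, and fix a stable set $I$ of size $\alpha$.

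Suppose that $(K,\lambda)$ is feasible with $K\in\cC_r^V$. Let $v\in I^m$ use
the points of $I$ as evenly as possible. By Lemma~\ref{lem:sigma}b,
\[
0\le\sum_{i\ne j}K(v_i,v_j)=2t\lambda-m(m-1).
\]
This forces $t>0$, that is $m>\alpha$, and $\lambda\ge\binom m2/t$.

Conversely, let $m>\alpha$, $\lambda=\binom m2/t$ and $K=\lambda g-J$. The
linear constraints hold by Proposition~\ref{prop:g}a. Given $v\in V^m$, join
distinct $i,j\in[m]$ when $g(v_i,v_j)=1$. By Proposition~\ref{prop:g}b this
graph has no stable set of size $\alpha+1$, so it has at least $t$ edges. Since
$g\ge0$,
\[
\sum_{i\ne j}K(v_i,v_j)\ge2t\lambda-m(m-1)=0 .
\]
Hence $K\in\cC_r^V$, and $\gamma_r(G)=\binom m2/t$.

The squares of the $\alpha$ group sizes add up to $2t+m$, so
$2t+m\ge m^2/\alpha$ by the Cauchy--Schwarz inequality. This gives
$\gamma_r(G)\le\alpha(m-1)/(m-\alpha)$, which is the upper bound
in~\eqref{eq:value}. If $(K,\lambda)$ is feasible with $K$ copositive, then
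$0\le\sum_{u,w\in I}K(u,w)=\alpha\lambda-\alpha^2$, so $\lambda\ge\alpha$. The
inclusions $\cC_r^V\subseteq Q_r^V\subseteq\COP(V)$ now give the rest
of~\eqref{eq:value}, and the bounds are monotone because the cones increase.

Finally, $\alpha g-J$ is the limit of the copositive kernels $\gamma_r(G)g-J$.
It is therefore copositive, and it is feasible with $\lambda=\alpha$.
\end{proof}

\begin{remark}
The lower bounds on $\lambda$ use only upper bounds on the values of $K$. So
Theorem~\ref{thm:alpha} also holds when the equalities in~\eqref{pr:main} are
relaxed to ``$\le$'', as in~\cite{BO}.
\end{remark}

\section{Consequences for the kissing number}\label{sec:kissing}

Let $\cG_n$ be the graph on the unit sphere $S^{n-1}$ in which distinct points
$x,y$ are adjacent when $x^\top y>\frac12$. It is a compact topological packing
graph, and its stability number is the kissing number $\kappa_n$. By
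Theorem~\ref{thm:alpha}, both $\gamma_r(\cG_n)$ and $\nu_r(\cG_n)$ decrease to
$\kappa_n$, which is~\cite[Proposition~5]{KV}. Moreover, \eqref{eq:value} gives
\[
\lfloor\nu_r(\cG_n)\rfloor=\lfloor\gamma_r(\cG_n)\rfloor=\kappa_n
\qquad\text{for all } r\ge\kappa_n^2-1 .
\]

Here the kernel $g$ can be written down. Let $\beta$ be the minimum of
$\max_{i\ne j}v_i^\top v_j$ over all tuples of $\kappa_n+1$ unit vectors. The
minimum is attained, so $\frac12<\beta\le1$, and
\[
g(x,y)=\min\Bigl\{1,\ \frac{\max\{0,\,2x^\top y-1\}}{2\beta-1}\Bigr\}
\]
satisfies Proposition~\ref{prop:g}. Kuryatnikova and Vera use this function,
with an arbitrary $\beta\in(\frac12,1)$, to build a strictly feasible solution.
With the present choice of $\beta$ it gives an optimal solution at every
feasible level of the linear hierarchy. Since $\beta$ depends on $\kappa_n$,
this does not produce new numerical bounds.

\section{Connection to the existing proofs}\label{sec:connections}

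To cover the interior, the proof in~\cite{KV} takes four steps. It describes the
interior through quadratic forms on simplices (Proposition~2 there). It reduces
membership in $\cC_r^V$ to finite subsets of $V$ (Lemma~2). It identifies the
cones on a finite set with cones defined by polynomials (Proposition~1, proved
in Section~6 of that paper). Then it applies the Powers--Reznick bound, which
does not depend on the size of the subset. Identity~\eqref{eq:identity} and
Lemma~\ref{lem:sigma}b replace all four steps, including the cited bound; we
keep only the idea of subtracting $\eps J$. The other two parts of our proof are
the averaging computations of~\cite{KV}, condensed by means of~\eqref{eq:cert}.

The Powers--Reznick bound is also used in~\cite[Theorem~A.1]{BKOV}.
Bekker~\cite[Chapter~2]{Bekker} avoids it by lifting the finite-dimensional
cones with martingales, and reaches a weaker conclusion in a more general
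setting. Those works also treat tensors of higher order, which we do not.

Our argument has two close antecedents. For matrices, Bomze and de
Klerk~\cite{BdK} expand $(\sum_ix_i)^r\,x^\top Mx$ and find that the coefficient
of the monomial with exponent vector $b$ is a positive multiple of
$b^\top Mb-b^\top\operatorname{diag}(M)$. This is the sum in
Lemma~\ref{lem:sigma}b, with $b$ recording the multiplicities in $v$, and it
yields~\eqref{eq:level} for finite $V$.

In potential theory, the minimum of $\frac1{m(m-1)}\sum_{i\ne j}M(v_i,v_j)$ is
the $m$-th diameter of $V$. By an argument going back to Fekete, and to
Choquet~\cite{Choquet} for general kernels, it increases to the least energy of
a probability measure on $V$. Lemma~\ref{lem:sigma}b says that $M\in\cC_r^V$
exactly when the $(r+2)$-th diameter is non-negative. Under this translation,
the three parts of our proof with $S=0$ correspond to Proposition~1, Theorem~4
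and Proposition~5 of Farkas and Nagy~\cite{FN}, except that we need no limit of
measures. The comparison of exchangeable and i.i.d.\ tuples is familiar from
finite de Finetti theorems~\cite{DF}, and i.i.d.\ sampling is used to test
copositivity in~\cite[Lemma~2.2]{DDFV}.

For finite graphs, the formula for $\gamma_r(G)$ is due to Pe\~na, Vera and
Zuluaga~\cite{PVZ}, and exactness after rounding goes back to de Klerk and
Pasechnik~\cite{KP}. Proposition~\ref{prop:g} is what carries the formula over
to infinite graphs, where we are not aware of an earlier statement of it. The
value of Problem~\eqref{pr:main} over $\COP(V)$ was found in~\cite{DDFV}, for
metrizable $V$, using Choquet theory and conic duality. Neither tool is needed
above.

\section{Proof of Proposition~\ref{prop:g}}\label{sec:proof}

Let $O\subseteq V^2$ be the symmetric set of pairs $(u,v)$ whose entries are
equal or adjacent. For such a pair, $\{u,v\}$ lies in an open clique $W$, and
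$W\times W\subseteq O$. Hence $O$ is open. By Urysohn's lemma on the compact
Hausdorff space $V^2$, for each $p\in O$ there is a continuous function
$f_p:V^2\to[0,2]$ that equals $2$ at $p$ and vanishes outside $O$.

Among any $\alpha+1$ points, two are equal or adjacent. So the open sets
\[
U_p=\{v\in V^{\alpha+1}: f_p(v_i,v_j)>1\text{ for some } i\ne j\},
\qquad p\in O,
\]
cover the compact space $V^{\alpha+1}$. Choose a finite subcover, indexed by
$P\subseteq O$, and put
\[
g(u,v)=\min\Bigl\{1,\ \sum_{p\in P}\bigl(f_p(u,v)+f_p(v,u)\bigr)\Bigr\}.
\]
This is a non-negative kernel that vanishes outside $O$, and it has property~b
by the choice of $P$. Property~b for the constant tuple $(v,\dots,v)$ gives
$g(v,v)=1$, which completes property~a. \qed

\end{document}
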